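# Optimal Regret for Online Compositional Optimization via Multiscale Variance-Reduced Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online decisions are often scored through a population quantity, such as a vector of group risks, that is known only from samples. When this quantity enters an adversarial loss nonlinearly, the learner has to estimate it at its own moving iterates. Existing estimators then lead to regret $T^{2/3}$, or $\sqrt{dT}$ in dimension $d$. We show that the minimax regret is $\tilde\Theta(\sqrt T)$ with no dependence on $d$, even for nonsmooth losses and an adversary who sees every past sample. This follows from a general theorem: one online learner has $O(\sqrt T)$ regret, and along its iterates any expectation with sub-Gaussian Lipschitz noise can be estimated with *polylogarithmic total squared error* from one sample per round. Up to logarithms, this is the error of estimating a fixed mean. We also prove that no estimator achieves it along the iterates of online gradient descent. As a second application, we obtain dimension-free $\tilde O(\sqrt T)$ regret under stochastic convex constraints with feasibility in every round.

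## 1 Introduction

Online convex optimization attains regret $O(\sqrt T)$ in any dimension, and unbiased gradient estimates suffice for it [2, 15]. This covers losses that are expectations. It does not cover nonlinear functions of an expectation $g(w)=\mathbb E[G(w,\xi)]$. For example, let $g_i(w)$ be the risk of a model on group $i$, and let the loss be the largest excess $\max_i(g_i(w)-c_{t,i})$ over targets that change each round. A subgradient depends on which group is worst off at the current iterate, and one sample does not reveal that.

For a fixed objective the difficulty has been overcome. The $T^{-1/4}$ rate of Wang, Fang and Liu [3] was improved to the optimal $T^{-1/2}$ for convex monotone compositions by Zhang and Lan [4]. Such results use a dual player who competes with one fixed multiplier, or query points that slow down over time [5, 6]. An adversary defeats both devices, since it can change the right multiplier every round and keep the iterates moving.

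The same obstacle appears in the two problems we study, which ask us to minimize

$$\sum_{t=1}^T\varphi_t(w_t,g(w_t))-\min_{u\in\mathcal W}\sum_{t=1}^T\varphi_t(u,g(u)),\tag{$\dagger$}$$

$$\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal W:\,g(u)\le0}\sum_{t=1}^Tf_t(u)\quad\text{subject to }g(x_t)\le0\text{ for every }t.\tag{$\ddagger$}$$

Here $\varphi_t$ and $f_t$ are adversarial, and $g$ is observed through i.i.d. samples. To our knowledge, it has been open whether either problem admits dimension-free $\tilde O(\sqrt T)$ regret. For $(\ddagger)$, known dimension-free results either control only the signed sum $\sum_tg(x_t)$ [7, 8] or require exact constraint values [9].

Our starting point is the idea of Luo et al. [1] that a recursive variance-reduced estimator can track *any* population quantity, with a high-probability error governed by the movement of the iterates. With step size $\eta$, their estimators have error about $\sqrt\eta$ per round, while gradient descent pays $1/\eta$ in regret. Balancing the two gives $T^{2/3}$.

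In this paper we change both the estimator and the learner. We run their recursion at all dyadic memory lengths, so that the total error is controlled by one functional of the path, which we call its *energy*. We then build a learner that turns energy into negative regret, and uses that surplus to slow down. Appendix G discusses related work.

**Contributions.**

- **Multiscale estimator.** Along any predictable path, the total squared error is bounded by the noise level and the energy, up to logarithms (Theorem 3.2).
- **Joint regret and estimation bound.** A damped learner has $O(\sqrt T)$ regret and $O(\log^2T)$ energy on every loss sequence (Theorem 4.1). Its total squared estimation error is therefore polylogarithmic (Main Theorem 4.2). For online gradient descent this error is $\Omega(\sqrt T)$ (Proposition 5.1).
- **Compositional losses.** The minimax regret of $(\dagger)$ is $\tilde\Theta(\sqrt T)$, also for nested expectations of fixed depth (Theorem 6.2, Corollary 6.3).
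- **Stochastic constraints.** Problem $(\ddagger)$ has the same rate when a strictly feasible point is known (Theorem 6.5).

**Table 1.** Regret for $(\dagger)$ with nonsmooth $\varphi_t$, up to logarithms. The first three rows are what the cited tools yield with tuned online gradient descent (OGD). They are not stated in those papers.

| Learner and estimator | Regret | Evaluations of $G$ per round |
|---|---|---|
| OGD, moving average [3] | $T^{3/4}$ | $O(1)$ |
| OGD, corrected recursion [1] | $T^{2/3}$ | $O(1)$ |
| OGD, empirical mean and uniform convergence [12] | $\sqrt{dT}$ | $O(T)$ |
| **This paper** | $\sqrt T$ | $O(\log T)$ |

## 2 Preliminaries

All spaces are finite-dimensional, and the horizon $T\ge4$ is known. The set $\mathcal W$ is compact and convex in a space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The mirror map $\Phi:\mathcal W\to[0,R^2]$ is continuous and $1$-strongly convex, with minimum $0$. Hence $\mathcal W$ has diameter at most $\sqrt8R\le3R$. We write $\Phi^*(\theta)=\max_{w\in\mathcal W}\{\langle\theta,w\rangle-\Phi(w)\}$, and the maximizer is $\nabla\Phi^*(\theta)$.

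The oracle $G(z,\xi)$ is defined for $z$ in a convex set $\mathcal Z$, usually $\mathcal W$. It takes values in a $\kappa$-smooth space $\mathcal G$. This means that $P=\|\cdot\|_{\mathcal G}^2$ is continuously differentiable and $P(y+y')\le P(y)+\langle\nabla P(y),y'\rangle+\kappa P(y')$. Euclidean space has $\kappa=1$, and $\ell_\nu$ has $\kappa=\nu-1$ for $\nu\ge2$ [13].

A random vector $Y$ has *scale* $\lambda$ if $\mathbb E\exp(\|Y\|_{\mathcal G}^2/\lambda^2)\le2$. Scale $0$ means $Y=0$. We use the noise model of the differential estimators in [1].

**Assumption 2.1 (Sub-Gaussian Lipschitz Noise).** The samples $\xi_t$ are i.i.d., and $n(z,\xi):=G(z,\xi)-g(z)$ has mean zero and scale $\sigma>0$. For all $z,z'$, the difference $n(z,\xi)-n(z',\xi)$ has scale $\ell\|z-z'\|$.

This holds whenever $G(\cdot,\xi)$ is uniformly bounded and Lipschitz. Let $\mathcal F_{t-1}$ contain everything that happens before $\xi_t$ is drawn, with $\xi_t$ independent of it. A path is *predictable* if each $z_t$ is $\mathcal F_{t-1}$-measurable. Throughout,

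$$J=\lceil\log_2T\rceil+1,\qquad\alpha_j=2^{-j}\ \ (0\le j<J),\qquad\alpha_J=0,\qquad C(\delta,\kappa)=\sqrt\kappa+\sqrt{3\ln(1/\delta)},$$

and $0^0=1$.

## 3 A Multiscale Estimator

A single recursion must choose one memory length. Long memory averages out the oracle noise but accumulates the noise caused by movement. We avoid the choice by splitting $g(z_t)$ into differences that each evolve on one time scale.

**The Multiscale Recursion.** Define the anchors

$$\bar z^j_0=z_1,\qquad\bar z^j_t=(1-\alpha_j)\bar z^j_{t-1}+\alpha_jz_t\qquad(0\le j\le J).$$

They form a chain from $\bar z^0_t=z_t$ to $\bar z^J_t=z_1$. For $j<J$ let $G^j_t(\xi)=G(\bar z^j_t,\xi)-G(\bar z^{j+1}_t,\xi)$. Starting from $v^j_0=0$, set

$$v^j_t=G^j_t(\xi_t)+(1-\alpha_j)\big(v^j_{t-1}-G^j_{t-1}(\xi_t)\big),\qquad v_t=\frac1t\sum_{s=1}^tG(z_1,\xi_s)+\sum_{j<J}v^j_t.\tag{$*$}$$

Each $v^j_t$ is the STORM recursion [14], in the general form of [1], applied to one link of the chain. The estimator evaluates each sample at no more than $2J+1$ points, then discards it. It stores $O(J)$ vectors.

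### 3.1 Error Dynamics and Path Energy

Write $e_t=v_t-g(z_t)$ and $r^j_t=\|z_t-\bar z^j_{t-1}\|$. The noise entering link $j$ in round $t$ has scale $\lambda^j_t=2\ell\alpha_j(r^j_t+r^{j+1}_t)$, and is remembered for about $1/\alpha_j$ rounds. This leads to the computable variance proxies

$$V^j_0=0,\qquad V^j_t=(1-\alpha_j)^2V^j_{t-1}+(\lambda^j_t)^2,\qquad V_t=\frac{2\sigma^2}t+2J\sum_{j<J}V^j_t.$$

Their sum is controlled by the following quantity.

**Definition 3.1 (Energy).** Extend a sequence $z_1,\dots,z_n$ by $z_s=z_1$ for $s\le0$. Its energy is

$$\mathcal E(z)=\sum_{t=1}^n\sum_{k\ge1}a_k\|z_t-z_{t-k}\|^2,\qquad a_k=\sum_{j<J}\alpha_j^2(1-\alpha_j)^{k-1}.$$

For intuition, $a_k$ is of order $k^{-2}$ when $k\le T$. A random walk with steps of length $T^{-1/2}$ has expected energy $O(\log T)$. A path that crosses the unit ball back and forth at the same speed has energy of order $\sqrt T$.

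**Theorem 3.2 (Estimation Error Bound).** Suppose Assumption 2.1 holds and $(z_t)$ is predictable. Fix $E\ge0$ and $\delta\in(0,1)$, and let

$$S=2J(\sigma^2+48\ell^2E),\qquad\rho_t=C\Big(\frac\delta{TJ},\kappa\Big)\sqrt{2V_t+S/T}.$$

With probability at least $1-\delta$, if $\mathcal E(z)\le E$ then

$$\|e_t\|_{\mathcal G}\le\rho_t\ \text{ for all }t\le T,\qquad\text{and}\qquad\sum_{t=1}^T\rho_t^2\le3\,C\Big(\frac\delta{TJ},\kappa\Big)^2S.$$

The proof is in Appendix B. The proxies $V_t$ are random, so it relies on the Freedman inequality of [1] for predictable variances.

## 4 Joint Regret and Estimation Error Bound

It remains to find a no-regret learner with small energy. In round $t$ the learner plays $w_t$ and then receives an arbitrary vector $U_t$ with $\|U_t\|_*\le M$.

**The Damped Update.** The learner works in epochs, and the first has step size $\eta_0=R/(M\sqrt T)$. Number the rounds of an epoch from $1$, and start it with $\theta_1=0$ and $\bar\theta^j_0=0$. With step size $\eta$, play $w_t=\nabla\Phi^*(\theta_t)$ and update

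$$\theta_{t+1}=\theta_t-\eta U_t-\frac1{2J}\sum_{j<J}\alpha_j(\theta_t-\bar\theta^j_{t-1}),\qquad\bar\theta^j_t=(1-\alpha_j)\bar\theta^j_{t-1}+\alpha_j\theta_t.\tag{$**$}$$

End the epoch after the first round $t$ in which its regret $\max_{u\in\mathcal W}\sum_{s\le t}\langle U_s,w_s-u\rangle$ is at most $-4R^2/\eta$. The next epoch uses step size $\eta/2$.

This is dual averaging [27] with a weak pull toward its own past at every time scale. The pull subtracts $\mathcal E/(4J\eta)$ from the regret bound. An adversary who forces large energy therefore hands the learner a surplus, which pays for halving the step size.

**Theorem 4.1 (Optimal Regret with Small Energy).** For every sequence with $\|U_t\|_*\le M$,

$$\max_{u\in\mathcal W}\sum_{t=1}^T\langle U_t,w_t-u\rangle\le4MR\sqrt T\qquad\text{and}\qquad\mathcal E(w)\le44J^2R^2.$$

The proof is in Appendix C. The iterates are predictable, so Theorem 3.2 applies with $E=44J^2R^2$ and gives our main result.

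> **Main Theorem 4.2 (Joint Regret and Estimation Error Bound).** Under Assumption 2.1, run $(*)$ along the iterates of $(**)$. Each $U_t$ may depend on the entire history, including $\xi_1,\dots,\xi_t$. The regret is always at most $4MR\sqrt T$. With probability at least $1-\delta$, we have $\|v_t-g(w_t)\|_{\mathcal G}\le\rho_t$ for every $t\le T$, and
> $$\sum_{t=1}^T\rho_t^2\le\Gamma(\delta)^2:=6J\,C\Big(\frac\delta{TJ},\kappa\Big)^2\big(\sigma^2+2112\,\ell^2R^2J^2\big).$$

Thus the total squared error is $O\big((\kappa+\log\frac T\delta)(\sigma^2\log T+\ell^2R^2\log^3T)\big)$. In particular, the error exceeds $\varepsilon$ in only $\tilde O(\varepsilon^{-2})$ rounds. The learner needs no knowledge of $G$, and $g$ need not be convex or smooth.

## 5 Limits of the Estimation Error Bound

The error bound is optimal up to logarithms, and changing only the estimator cannot achieve it.

**Proposition 5.1.** Consider any estimator, even one with unrestricted access to $\xi_1,\dots,\xi_t$ in round $t$.

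1. For any learner, some instance with constant $g$ has $\mathbb E\sum_te_t^2\ge\frac38\sigma^2\ln(T/2)$.
2. Let the learner be projected OGD on the Euclidean unit ball of $\mathbb R^d$, $d=2^T$, started at $0$ with step size $1/n$ for an integer $n\ge1$. There is a scalar instance with convex $g$, $\sigma=1$ and $\ell=3$, and an adversary with $M=1$, such that $\mathbb E\sum_te_t^2\ge2^{-19}\lfloor T/(2n)\rfloor$.

With the usual choice $n=\lceil\sqrt T\rceil$, the second bound is $\Omega(\sqrt T)$. The proof is in Appendix D.

## 6 Regret Guarantees from Multiscale Estimation

In both applications, a subgradient computed from the estimate is valid up to the estimation error. Main Theorem 4.2 and Cauchy–Schwarz bound the sum of these errors by $\Gamma\sqrt T$. We write $c_\delta=12+9\sqrt{\ln(2/\delta)}$.

### 6.1 Application 1: Online Compositional Optimization

In round $t$ the learner plays $w_t$. The adversary, knowing the whole history, then chooses $\varphi_t:\mathcal W\times\mathbb R^m\to\mathbb R$, where $\mathcal G=\mathbb R^m$. The learner receives two fresh independent samples $\xi_t,\zeta_t$ and may query one subgradient of $\varphi_t$.

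**Assumption 6.1 (Compositional Setup).** The Jacobian oracle $G'(w,\zeta)$ has operator norm at most $L_g$ and mean $g'(w)$. At any $(w,y)$, the oracle for $\varphi_t$ returns a pair $(p,q)$ with $\|p\|_*\le L_w$ and $\|q\|_{\mathcal G^*}\le L_y$. One of the following holds.

- **Family A (nonsmooth).** Each $\varphi_t$ is jointly convex and coordinatewise nondecreasing in $y$, and $(p,q)$ is a subgradient. Each $g_i$ is convex, and row $i$ of $g'(w)$ is a subgradient of $g_i$ at $w$. Set $\Lambda=2L_y$.
- **Family B (smooth outer function).** The maps $\varphi_t$ and $g$ are differentiable, with derivatives $(p,q)$ and $g'$. Both $p$ and $q$ are $H$-Lipschitz in $y$. Only the composition $w\mapsto\varphi_t(w,g(w))$ is assumed convex. Set $\Lambda=3RH(1+L_g)$.

The learner computes $v_t$ from $\xi_t$, queries $(p_t,q_t)$ at $(w_t,v_t)$, and feeds $(**)$ with

$$U_t=p_t+G'(w_t,\zeta_t)^*q_t,\qquad M=L_w+L_yL_g.$$

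**Theorem 6.2 (Compositional Regret).** Under Assumptions 2.1 and 6.1, with probability at least $1-\delta$, the regret $(\dagger)$ is at most

$$\big(c_\delta MR+\Lambda\,\Gamma(\delta/2)\big)\sqrt T.$$

Both families contain online linear optimization, where regret $\Omega(\sqrt T)$ is unavoidable [16]. The minimax rate is therefore $\tilde\Theta(\sqrt T)$.

The output of $(*)$ is itself a path of small energy, so estimators can be placed in series.

**Corollary 6.3 (Nested Expectations).** Let $\varphi_t$ be as in Family A, and let $g=g^{(K)}\circ\dots\circ g^{(1)}$ for a fixed $K$. Suppose each layer is $L_g$-Lipschitz, takes values in a $\kappa$-smooth space, and satisfies Assumption 2.1 and the conditions on $g$ in Assumption 6.1, Family A. Suppose also that layers $k\ge2$ are defined on the whole space and are coordinatewise nondecreasing. Then two samples per layer per round give regret $O(\sqrt T\log^{O(K)}(T/\delta))$ with probability at least $1-\delta$.

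### 6.2 Application 2: Feasibility in Every Round under Stochastic Constraints

We use the model of Yu, Neely and Wei [7]. The learner plays $x_t$, the adversary chooses $f_t$, and then the sample function $G(\cdot,\xi_t)$ is revealed. Equip $\mathbb R^m$ with the $\ell_\nu$ norm for $\nu=\max\{2,\ln m\}$. This norm lies between $\|\cdot\|_\infty$ and $\mathrm e\|\cdot\|_\infty$, and $\kappa=\nu-1$.

**Assumption 6.4 (Constrained Setup).** Each $f_t$ is convex, and the learner observes $p_t\in\partial f_t(x_t)$ with $\|p_t\|_*\le L_w$. Each $g_i$ is convex. The vector $G_i'(w,\xi)$ has dual norm at most $L_g$ and mean in $\partial g_i(w)$. A point $w^\circ\in\mathcal W$ and a margin $\gamma>0$ with $\max_ig_i(w^\circ)\le-\gamma$ are known.

**Switching with Confidence Radii.** Let $\mu=3RL_w/\gamma$ and $M=L_w+\mu L_g$. Run $(**)$ and $(*)$ on auxiliary iterates $w_t$, with radii $\rho_t$ for failure probability $\delta/2$. In round $1$, play $w^\circ$ and set $U_1=0$. For $t\ge2$, let $i_t$ index a largest coordinate of $v_{t-1}$, and set

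$$\tau_t=\rho_{t-1}+L_g\|w_t-w_{t-1}\|,\qquad b_t=\max\{0,\ v_{t-1,i_t}+\tau_t\},$$

$$x_t=\frac{\gamma w_t+b_tw^\circ}{\gamma+b_t},\qquad U_t=p_t+\mu\,\mathbb I_{\{b_t>0\}}\,G'_{i_t}(w_t,\xi_t).$$

**Theorem 6.5 (Regret without Violation).** Under Assumptions 2.1 and 6.4, with probability at least $1-\delta$, we have $g_i(x_t)\le0$ for all $i$ and $t$, and the regret $(\ddagger)$ is at most

$$3RL_w+\Big(c_\delta MR+2\mu\big(\Gamma(\delta/2)+7L_gRJ\big)\Big)\sqrt T.$$

The bound is free of the dimension and logarithmic in the number of constraints.

## 7 Conclusion

An online learner can have optimal regret while estimating a population quantity at its own iterates almost as well as if it had never moved. This determines the dimension-free minimax regret of $(\dagger)$ and $(\ddagger)$ up to logarithmic factors.

We do not determine the exact powers of the logarithms. Our estimator also evaluates each sample at $O(\log T)$ points, so the results do not cover feedback restricted to the played point.

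## Appendices

Appendix A collects preliminaries. Appendices B, C and D prove the results of Sections 3, 4 and 5. Appendix E proves a lemma used by both applications, and Appendix F completes their proofs. Appendix G discusses related work.

## A Preliminaries for the Proofs

**Fact 1 (Kernel).** Summing geometric series gives

$$a_1\ge1,\qquad\sum_{k\ge1}a_k=\sum_{j<J}\alpha_j\le2,\qquad\sum_{k\ge1}ka_k=J.$$

Since $\alpha_{J-1}\le1/T$, for $t\le T$ we also have

$$\sum_{k\ge t}a_k\ge\alpha_{J-1}(1-\alpha_{J-1})^{t-1}\ge\alpha_{J-1}/3.$$

**Fact 2 (Scales Add).** If $Y_i$ has scale $\lambda_i$, then $\sum_iY_i$ has scale $\sum_i\lambda_i$, whatever their dependence. To see this, apply Jensen's inequality to $y\mapsto\exp(\|y\|_{\mathcal G}^2)$ at the points $Y_i/\lambda_i$, with weights proportional to $\lambda_i$.

**Fact 3 (Vector Freedman Inequality; [1, Theorem B.2], building on [13]).** Let $Y_1,\dots,Y_t$ be martingale differences in a $\kappa$-smooth space. Suppose that, given $\mathcal F_{s-1}$, each $Y_s$ has an $\mathcal F_{s-1}$-measurable scale $\lambda_s$. For every deterministic $V>0$,

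$$\mathbb P\Big(\Big\|\sum_sY_s\Big\|_{\mathcal G}\ge C(\delta,\kappa)\sqrt V\ \text{ and }\ \sum_s\lambda_s^2\le V\Big)\le\delta.$$

**Fact 4 (Fenchel Gap).** For $u\in\mathcal W$ let $F(\theta,u)=\Phi^*(\theta)-\langle\theta,u\rangle+\Phi(u)$, and let $w=\nabla\Phi^*(\theta)$. Strong convexity of $\Phi$, and the resulting smoothness of $\Phi^*$, give

$$F(\theta,w)=0,\qquad F(\theta,u)\ge\tfrac12\|w-u\|^2,\qquad F(\theta+\Delta,u)\le F(\theta,u)+\langle\Delta,w-u\rangle+\tfrac12\|\Delta\|_*^2.$$

## B Proof of Theorem 3.2

**I. Error dynamics.** Write $n_t(z)=n(z,\xi_t)$ and $e^j_t=v^j_t-\big(g(\bar z^j_t)-g(\bar z^{j+1}_t)\big)$. Then $e^j_0=0$, and $(*)$ gives $e^j_t=(1-\alpha_j)e^j_{t-1}+I^j_t$, where

$$I^j_t=\big[n_t(\bar z^j_t)-n_t(\bar z^j_{t-1})\big]-\big[n_t(\bar z^{j+1}_t)-n_t(\bar z^{j+1}_{t-1})\big]+\alpha_j\big[n_t(\bar z^j_{t-1})-n_t(\bar z^{j+1}_{t-1})\big].$$

All these anchors are $\mathcal F_{t-1}$-measurable, so $I^j_t$ has conditional mean zero. The three pairs of points are at distance $\alpha_jr^j_t$, $\alpha_{j+1}r^{j+1}_t$, and at most $r^j_t+r^{j+1}_t$. By Assumption 2.1, Fact 2 and $\alpha_{j+1}\le\alpha_j$, the vector $I^j_t$ has conditional scale $\lambda^j_t$.

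The link targets sum to $g(z_t)-g(z_1)$. Hence

$$e_t=\sum_{s=1}^tY_{t,s},\qquad Y_{t,s}=\frac{n_s(z_1)}t+\sum_{j<J}(1-\alpha_j)^{t-s}I^j_s.$$

For fixed $t$, the $Y_{t,s}$ are martingale differences in $s$, with predictable scales $\sigma/t+\sum_j(1-\alpha_j)^{t-s}\lambda^j_s$. By Cauchy–Schwarz, the squares of these scales sum to at most $V_t$.

**II. Total variance.** For $j<J$, the anchor is the convex combination $\bar z^j_{t-1}=\sum_{k\ge1}\alpha_j(1-\alpha_j)^{k-1}z_{t-k}$. Jensen's inequality gives

$$\sum_t\sum_{j<J}\alpha_j(r^j_t)^2\le\mathcal E(z).$$

For the last anchor, $r^J_t=\|z_t-z_{t-k}\|$ for every $k\ge t$. So Fact 1 gives $\alpha_{J-1}\sum_t(r^J_t)^2\le3\mathcal E(z)$.

Unrolling $V^j_t$ and using $1-(1-\alpha_j)^2\ge\alpha_j$, we get

$$\sum_tV^j_t\le\sum_t\frac{(\lambda^j_t)^2}{\alpha_j}\le8\ell^2\sum_t\alpha_j\big((r^j_t)^2+(r^{j+1}_t)^2\big).$$

Since $\alpha_j=2\alpha_{j+1}$ for $j<J-1$, the sum of these bounds over $j$ is at most $8\ell^2(1+2+3)\mathcal E(z)$. Together with $\sum_t1/t\le J$, this yields

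$$\sum_tV_t\le2J\big(\sigma^2+48\ell^2\mathcal E(z)\big).\tag{1}$$

**III. High-probability bound.** Apply Fact 3 to each $t\le T$ and each budget $V\in\{2^{-i}S:0\le i<J\}$, with failure probability $\delta/(TJ)$. With probability at least $1-\delta$, none of these events occurs.

Suppose in addition that $\mathcal E(z)\le E$. By (1), $\sum_tV_t\le S$, so each $V_t$ lies below some budget. The smallest such budget is at most $\max\{2V_t,S/T\}$, and therefore $\|e_t\|_{\mathcal G}\le\rho_t$. Finally, $\sum_t(2V_t+S/T)\le3S$. ∎

## C Proof of Theorem 4.1

**Lemma C.1 (Energy as Negative Regret).** Over an epoch of $n\le T$ rounds with step size $\eta\le\eta_0$, every $u\in\mathcal W$ satisfies

$$\eta\sum_{t=1}^n\langle U_t,w_t-u\rangle\le\frac72R^2-\frac{\mathcal E(w_1,\dots,w_n)}{4J}.$$

*Proof.* Set $\theta_s=0$ and $w_s=w_1=\nabla\Phi^*(0)$ for $s\le0$. Expanding the averages in $(**)$ gives

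$$\theta_{t+1}=\theta_t-\eta U_t-\frac{d_t}{2J},\qquad d_t=\sum_{k\ge1}a_k(\theta_t-\theta_{t-k}).$$

We first show $\|\theta_{t+1}-\theta_t\|_*\le2\eta M$ by induction. If all earlier increments obey this bound, then $\|d_t\|_*\le2\eta M\sum_kka_k=2J\eta M$. So the next increment obeys it too.

Write $F_t=F(\theta_t,u)\ge0$. For $t\le1$ we have $F_t=\Phi(u)\le R^2$. Summing the last inequality of Fact 4 gives

$$\eta\sum_{t=1}^n\langle U_t,w_t-u\rangle\le R^2+2\eta^2M^2n-\frac1{2J}\sum_{t=1}^n\langle d_t,w_t-u\rangle.\tag{2}$$

Using $\Phi^*(\theta_t)+\Phi(w_t)=\langle\theta_t,w_t\rangle$ and then Fact 4,

$$\langle\theta_t-\theta_s,w_t-u\rangle=F(\theta_s,w_t)+F_t-F_s\ge\tfrac12\|w_t-w_s\|^2+F_t-F_s.$$

For each lag $k$,

$$\sum_{t=1}^n(F_t-F_{t-k})=\sum_{t=n-k+1}^nF_t-\sum_{t=1-k}^0F_t\ge-kR^2.$$

Take $s=t-k$, multiply by $a_k$, and sum over $t$ and $k$. This gives

$$\sum_{t=1}^n\langle d_t,w_t-u\rangle\ge\tfrac12\mathcal E(w_1,\dots,w_n)-JR^2.$$

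Substituting into (2) and using $\eta^2M^2n\le R^2$ proves the lemma. ∎

*Proof of Theorem 4.1.* Number the nonempty epochs $0,\dots,N$. Epoch $i$ has step size $\eta_i=2^{-i}\eta_0$.

**Regret.** Each epoch $i<N$ has regret at most $-4R^2/\eta_i$, by the stopping rule. The last has regret at most $4R^2/\eta_N$, by Lemma C.1. The total is at most

$$\frac{4R^2}{\eta_0}\Big(2^N-\sum_{i<N}2^i\Big)=4MR\sqrt T.$$

**Number of epochs.** One round changes the regret by at most $3MR$. A completed epoch $i$ therefore satisfies $4\cdot2^iMR\sqrt T\le3MRT$, so $2^i\le\sqrt T$. Hence $N+1\le2+\frac12\log_2T\le J$.

**Energy.** Before the last round of an epoch, its regret exceeds $-4R^2/\eta$. At the end it therefore exceeds $-4R^2/\eta-3MR$. Apply Lemma C.1 at the maximizing $u$ and use $\eta M\le R/2$. The energy of the epoch is then at most $4J(\frac72+4+\frac32)R^2=36JR^2$.

This accounts for the terms of $\mathcal E(w)$ in which $t$ and $t-k$ lie in the same epoch. For a given epoch and lag $k$, at most $k$ of its rounds $t$ have $t-k$ before its start. These terms contribute at most $8R^2\sum_kka_k=8JR^2$ per epoch. Summing over at most $J$ epochs gives $\mathcal E(w)\le44J^2R^2$. ∎

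## D Proof of Proposition 5.1

In both parts we bound the average error under a prior. Some fixed instance has at least this error.

**Part 1.** Let $U_t=0$ and $G(w,\xi)=\xi\sim\mathcal N(\vartheta,s^2)$ with $s^2=3\sigma^2/8$. The noise has scale $\sigma$. Under the prior $\vartheta\sim\mathcal N(0,s^2)$, the posterior variance after $t$ samples is $s^2/(t+1)$. These variances sum to at least $s^2\ln(T/2)$.

**Part 2.** Draw $\pi_1,\dots,\pi_d$ independently and uniformly from $[0,1]$. A sample has coordinates $\xi(i)=B_i(1+Y_i)/2$, with independent $B_i\sim\mathrm{Bernoulli}(1/2)$ and $Y_i\sim\mathrm{Bernoulli}(\pi_i)$. Call coordinate $i$ *erased* if $B_i=0$. Define

$$G(w,\xi)=\sum_i\xi(i)\big(w(i)-\tfrac34\big)_+,\qquad g(w)=\sum_i\frac{1+\pi_i}4\big(w(i)-\tfrac34\big)_+.$$

At most one term is nonzero on the unit ball, so the sum equals the maximum of its terms. Thus $G(\cdot,\xi)$ is convex, $1$-Lipschitz, and takes values in $[0,1/4]$. Assumption 2.1 holds with $\sigma=1$ and $\ell=3$.

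The adversary works in phases of $2n$ rounds. At the start of a phase it picks the first coordinate $i$ that was erased in all earlier samples, or $i=1$ if there is none. It plays minus the $i$th unit vector for $n$ rounds, and then plus that vector for $n$ rounds. OGD walks from $0$ to that unit vector and back. At least $n/8$ rounds of the phase have $w_t(i)\ge7/8$.

With probability at least $1-(1-2^{-T})^d\ge1/2$, some coordinate is erased in all $T$ samples. Condition on any erasure pattern with this property. The pattern determines the path and is independent of $\pi$ and of the variables $Y$.

By the end of a phase, the data depend on its $\pi_i$ through at most $2n$ Bernoulli variables. Under a uniform prior, the Bayes squared error from $N$ such variables is $1/(6(N+2))$, which here is at least $1/(24n)$. When $w_t(i)\ge7/8$, the value $g(w_t)$ is affine in $\pi_i$ with slope at least $1/32$. Each complete phase therefore contributes at least

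$$\frac n8\cdot\frac{2^{-10}}{24n}\ge2^{-18}.$$

Multiplying by the number of complete phases and by $1/2$ finishes the proof. ∎

## E A Lemma for the Two Applications

**Lemma E.1 (Stochastic Update Vectors).** Run $(**)$ on vectors $U_t$ with $\|U_t\|_*\le M$, adapted to a filtration $(\mathcal H_t)$. Let $\bar U_t=\mathbb E[U_t\mid\mathcal H_{t-1}]$. With probability at least $1-\delta/2$,

$$\max_{u\in\mathcal W}\sum_t\langle\bar U_t,w_t-u\rangle\le c_\delta MR\sqrt T.$$

*Proof.* We use an auxiliary sequence as in [15]. Let $\hat w_t$ be the iterates of a second copy of the learner, run on $\bar U_t-U_t$ with norm bound $2M$. Then

$$\langle\bar U_t,w_t-u\rangle=\langle U_t,w_t-u\rangle+\langle\bar U_t-U_t,\hat w_t-u\rangle+\langle\bar U_t-U_t,w_t-\hat w_t\rangle.$$

By Theorem 4.1, the first two terms sum to at most $12MR\sqrt T$ for all $u$. The last is a martingale difference bounded by $6MR$, and it does not depend on $u$. Azuma's inequality bounds its sum by $6MR\sqrt{2T\ln(2/\delta)}$ with probability at least $1-\delta/2$. ∎

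## F Proofs for the Two Applications

### F.1 Proof of Theorem 6.2

Write $f_t(w)=\varphi_t(w,g(w))$. Given everything before $\zeta_t$, the mean of $U_t$ is $\bar U_t=p_t+g'(w_t)^*q_t$. We claim that for all $u\in\mathcal W$,

$$f_t(w_t)-f_t(u)\le\langle\bar U_t,w_t-u\rangle+\Lambda\|e_t\|_{\mathcal G}.\tag{3}$$

**Family A.** Monotonicity gives $q_t\ge0$. Convexity of $\varphi_t$, and then of each $g_i$, yields

$$\begin{aligned}f_t(u)&\ge\varphi_t(w_t,v_t)+\langle p_t,u-w_t\rangle+\langle q_t,g(u)-v_t\rangle\\&\ge\varphi_t(w_t,v_t)+\langle\bar U_t,u-w_t\rangle-\langle q_t,e_t\rangle.\end{aligned}$$

The bound on $q$ makes $\varphi_t$ an $L_y$-Lipschitz function of $y$. Hence $f_t(w_t)\le\varphi_t(w_t,v_t)+L_y\|e_t\|_{\mathcal G}$, and (3) follows.

**Family B.** The chain rule gives $\|\nabla f_t(w_t)-\bar U_t\|_*\le H(1+L_g)\|e_t\|_{\mathcal G}$. Convexity of $f_t$ and $\|w_t-u\|\le3R$ then give (3).

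Now sum (3) over $t$. Lemma E.1 bounds the linear terms. With probability at least $1-\delta/2$, Main Theorem 4.2 gives $\sum_t\|e_t\|_{\mathcal G}\le\Gamma(\delta/2)\sqrt T$. A union bound completes the proof. ∎

### F.2 Proof of Corollary 6.3

**Step 1: Estimation.** Put $v^{(0)}_t=w_t$. Let $v^{(k)}_t$ be the output of $(*)$ for $g^{(k)}$ along the path $v^{(k-1)}$, with its sample drawn after $v^{(k-1)}_t$ is computed. Set $\epsilon^{(k)}_t=v^{(k)}_t-g^{(k)}(v^{(k-1)}_t)$. By Fact 1, every sequence $\epsilon$ satisfies

$$\mathcal E(\epsilon)\le2\sum_{i\ge1}a_i\Big(2\sum_t\|\epsilon_t\|^2+i\|\epsilon_1\|^2\Big)\le(8+2J)\sum_t\|\epsilon_t\|^2.$$

Define $E_0=44J^2R^2$ and

$$S_k=6J\,C\Big(\frac\delta{2KTJ},\kappa\Big)^2(\sigma^2+48\ell^2E_{k-1}),\qquad E_k=2L_g^2E_{k-1}+2(8+2J)S_k.$$

Apply Theorem 3.2 to layer $k$ with budget $E_{k-1}$ and failure probability $\delta/(2K)$. Outside the failure events, $\mathcal E(v^{(k-1)})\le E_{k-1}$ implies $\sum_t\|\epsilon^{(k)}_t\|^2\le S_k$. Since $v^{(k)}=g^{(k)}(v^{(k-1)})+\epsilon^{(k)}$, it then implies $\mathcal E(v^{(k)})\le E_k$. By induction these bounds hold for all layers, and each $S_k$ is $O(\log^{O(K)}(T/\delta))$.

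**Step 2: Regret.** Query $(p_t,q_t)$ at $(w_t,v^{(K)}_t)$. Draw independent Jacobian samples $\hat A_k$ at $v^{(k-1)}_t$, with means $A_k$. Use $U_t=p_t+(\hat A_K\cdots\hat A_1)^*q_t$ and $M=L_w+L_yL_g^K$. By independence, $\bar U_t=p_t+(A_K\cdots A_1)^*q_t$.

For a comparator $u$, let $y_0=u$ and $y_k=g^{(k)}(y_{k-1})$. Convexity gives, coordinatewise,

$$y_k-v^{(k)}_t\ge A_k\big(y_{k-1}-v^{(k-1)}_t\big)-\epsilon^{(k)}_t.$$

The matrices $A_k$ are entrywise nonnegative for $k\ge2$, so these inequalities chain:

$$g(u)-v^{(K)}_t\ge A_K\cdots A_1(u-w_t)-\sum_kA_K\cdots A_{k+1}\epsilon^{(k)}_t.$$

Both the last sum and $v^{(K)}_t-g(w_t)$ have norm at most $\chi_t=\sum_kL_g^{K-k}\|\epsilon^{(k)}_t\|$. The Family A argument therefore gives (3) with error term $2L_y\chi_t$. Summing with Lemma E.1 and Step 1 proves the claim. ∎

### F.3 Proof of Theorem 6.5

Work on the events of Main Theorem 4.2 and Lemma E.1, which hold together with probability at least $1-\delta$. Round $1$ is feasible and adds at most $3RL_w$ to the regret. Now let $t\ge2$. Each $g_i$ is $L_g$-Lipschitz, so

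$$\|v_{t-1}-g(w_t)\|_\infty\le\tau_t.\tag{4}$$

**Step 1: Feasibility.** By (4) and the choice of $i_t$, we have $g_i(w_t)\le b_t$ for every $i$. Convexity gives

$$g_i(x_t)\le\frac{\gamma b_t-b_t\gamma}{\gamma+b_t}=0.$$

**Step 2: Regret in one round.** Let $u$ be feasible. Since $\|x_t-w_t\|\le3Rb_t/\gamma$,

$$f_t(x_t)-f_t(u)\le\langle p_t,x_t-u\rangle\le\langle p_t,w_t-u\rangle+\mu b_t.$$

The quantities $p_t$, $b_t$ and $i_t$ are determined before $\xi_t$. Hence $\bar U_t=p_t+\mu\mathbb I_{\{b_t>0\}}h_t$ for some $h_t\in\partial g_{i_t}(w_t)$. If $b_t>0$, then (4) and $g_{i_t}(u)\le0$ give

$$b_t\le g_{i_t}(w_t)-g_{i_t}(u)+2\tau_t\le\langle h_t,w_t-u\rangle+2\tau_t.$$

Whether or not $b_t>0$, it follows that $f_t(x_t)-f_t(u)\le\langle\bar U_t,w_t-u\rangle+2\mu\tau_t$.

**Step 3: Summation.** Since $a_1\ge1$, we have $\sum_{t\ge2}\|w_t-w_{t-1}\|^2\le\mathcal E(w)\le44J^2R^2$. Cauchy–Schwarz gives $\sum_{t\ge2}\tau_t\le\big(\Gamma(\delta/2)+7L_gRJ\big)\sqrt T$. Lemma E.1, with $\bar U_1=0$, bounds the linear terms. ∎

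## G Related Work

**Variance-reduced estimation.** The recursion on each link is STORM [14], and corrected recursions were used for inner function values in [17]. From Luo et al. [1] we take the treatment of arbitrary targets in smooth normed spaces, the noise model, the decomposition into innovations, and Fact 3. Their instantiations bound the movement by its worst case in each round. We keep its realized value at every scale. Telescoping over several reference points appears in nested and tree-based variance reduction [18, 19]. For a fixed objective, Dahan and Levy [6] obtain estimation error $O(t^{-1/2})$ by combining STORM with the slowly moving queries of [5].

**Compositional optimization.** The results of [3, 4, 17] concern a fixed objective. For smooth outer functions, multilevel Monte Carlo [20] gives another route to nearly unbiased gradients, at the price of occasional very large batches. Its variance bound uses smoothness, so it does not give Theorem 6.2 for Family A. Uniform convergence over all of $\mathcal W$ necessarily depends on the dimension, even for convex Lipschitz functions [12].

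**Movement of online learners.** Negative terms $-\sum_t\|w_t-w_{t-1}\|^2$ in regret bounds are central to learning in games [21, 22]. They control lag one, whereas estimation requires all lags, which Lemma C.1 provides. Pulling an iterate toward a slower copy of itself is the idea behind Lookahead [23]. Using the lower bound $-O(T)$ on regret to cap an exponentially growing weight is an argument also used by Sinha and Vaze [24].

**Online learning with unknown constraints.** Theorem 6.5 strengthens the signed cumulative guarantee of [7] to feasibility in every round, given a known strictly feasible point. The guarantee of [8] is also cumulative, but needs no such point. Per-round feasibility under noise is obtained in [10] for linear constraints and in [11] for classes of bounded eluder dimension. Those works use weaker feedback than ours, and their bounds depend on the dimension or the eluder dimension. We borrow shrinking toward a safe point from this literature, and the switching step from Polyak's method as used in [1, 25]. Aggarwal [26] shows that regret and uncancelled violation cannot both be sublinear when noisy constraints change adversarially, which is why we assume that $g$ is fixed.
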